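# Neyman Games with Infinitely Many Weighted Stages

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a Neyman game one player knows the state, actions are public, and each payoff is a weighted sum of the stage payoffs plus a multiple of their long-run average. Simon, Spież and Toruńczyk proved that two-player Neyman games with finitely many weights have Nash equilibria, and left the case of infinite discounting open. We prove that an exact equilibrium exists for all summable weights and any number of uninformed players, provided that every player gives positive weight to the long-run average and that the stage payoffs satisfy a strict individual rationality condition. With finitely many weights neither assumption is needed. The condition cannot be dropped, or replaced by genericity: for every common geometric discounting, with positive weight on both parts of the payoff, there is an open set of two-state $3\times3$ games without an equilibrium. For two-player zero-sum games with common weights and positive weight on the average, existence holds for all games if and only if the weighted stages have density zero.

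**Key words:** Repeated games, incomplete information on one side, weighted payoffs, myopic equilibria, fixed points

## 1 Introduction

This paper concerns a repeated game in which both the near and the distant future count. A state is drawn once from a finite set $K$, with a known distribution $p_0$, and is told to Player One alone. She and Player Two then repeat a finite stage game that depends on the state, and they see each other's actions. Player $m$ attaches a weight $\lambda^m_t\ge0$ to stage $t$ and gives the remaining weight $c_m=1-\sum_t\lambda^m_t\ge 0$ to the long-run average. Is there an exact Nash equilibrium?

When all $\lambda_t^m$ vanish this is the game of Aumann and Maschler (1995), for which Simon, Spież and Toruńczyk (1995) established existence. Answering a question of A. Neyman, the same authors (2018, Theorem 4) extended this to finitely many positive weights. At the end of §4 of that paper they observe that infinite discounting admits $\epsilon$-equilibria, and they ask about exact ones. Their sequel (2020) replaces convexity of the continuation payoffs by the spanning property, but the first part of the game remains a finite tree. Neyman (2026) obtains, for two players, $\epsilon$-equilibria that are stable under small changes of non-increasing weights. For Markov decision processes, Krass, Filar and Sinha (1992) showed that a mixed criterion of this kind need not admit an optimal policy.

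Why not pass to the limit over truncations of the weights? Player One reveals information by randomising, so she must be exactly indifferent between her signals, and a tail of weights destroys that indifference however small it is. Moreover, an equilibrium of a truncated game may reveal information after the last weighted stage, and in the limit this information is never sent.

We show that the first obstacle can be overcome when the stage payoffs *leave a surplus*. Roughly, this means that some distribution of actions gives every player strictly more than his or her punishment level, whatever beliefs are used to average the payoffs. If so, and if all $c_m>0$, there is an equilibrium for all summable weights and all priors (Theorem 2). The surplus pays for a deterministic play whose long-run frequencies cancel the effect of the tail exactly. The proof works for any number of uninformed players. With finitely many weights it needs no assumption, so Theorem 2 contains the theorem of 2018.

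Without a surplus the answer to the open question is negative. Theorem 3 gives, for any common geometric discounting with $0<c_m<1$, an open set of games with no equilibrium. Theorem 4 treats two-player zero-sum games, which never leave a surplus. For common weights with $c_m>0$, all these games have equilibria exactly when the weighted stages have density zero.

In the second section we prove a separation property of the informed player's payoffs. In the third we use it to solve a finite tree followed by continuation payoffs. The fourth section contains the existence theorem. The fifth contains the examples, the zero-sum case and a remaining question.

## 2 Pooling payoffs

Vectors in $\mathbb R^K$ are compared coordinatewise, and $\mathbf 1$ is the vector of ones. In this section and the next, $C$ is a correspondence from $\Delta(K)$ to $[-1,1]^K$ with closed graph and non-empty convex values. One may think of $C(p)$ as the payoffs, one for each state, available to Player One without further revelation when the others hold the belief $p$.

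**Definition.** A vector $y\in\mathbb R^K$ is a *pooling payoff at* $p$ if for some $z\in C(p)$ we have $y\ge z$, with $y^k=z^k$ whenever $p^k>0$.

The conditions read $y\geq z$ and $p\cdot(y-z)=0$, so the set of such pairs $(p,y)$ is closed. Hence the set $S$ of vectors that are pooling payoffs at some $p$ is closed. It misses $(1,\infty)^K$. Let $W$ be the component of $\mathbb R^K\setminus S$ containing $(1,\infty)^K$. Then $W$ is open and path connected, and $\partial W\subseteq S$.

**Lemma 1.** Let $q\in\Delta(K)$ and $a\in\mathbb R$. If every $C(p)$ contains a vector $z$ with $q\cdot z\ge a$, then $q\cdot y\ge a$ for all $y\in\overline W$. In particular $\overline W\subseteq[-1,\infty)^K$.

**Proof:** Suppose that $y\in W$ and $q\cdot y<a$. Let $x:[0,1]\to\mathbb R^K$ be a path that runs inside $W$ from $2\cdot\mathbf 1$ to $y$, and then in the direction $-\mathbf 1$ until all coordinates are below $-1$.

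Kakutani's theorem, applied on $[0,1]\times\Delta(K)\times[-1,1]^K$, gives a triple $(s,p,z)$ such that

- $z\in C(p)$ and $q\cdot z\ge a$;
- $p$ minimises $p'\cdot(x(s)-z)$ over $p'\in\Delta(K)$, the minimum being $\mu$, say;
- $s$ maximises $s'\mu$ over $s'\in[0,1]$.

If $\mu>0$ then $s=1$, where $x(s)-z$ is negative. If $\mu<0$ then $s=0$, where $x(s)-z$ is positive. So $\mu=0$, which means that $x(s)$ is a pooling payoff at $p$, and $q\cdot x(s)\ge q\cdot z\ge a$. But the first part of the path misses $S$, and on the second part $q\cdot x<a$. This contradiction proves the first claim. For the second, take for $q$ each vertex of $\Delta(K)$ and $a=-1$. $\square$

## 3 Finite trees and continuation payoffs

Player One has a finite set $I$ of actions. There is a finite set $N$ of uninformed players, with finite action sets $J_n$. Put $H=I\times\prod_nJ_n$. The stage payoffs are $A:H\to[-1,1]^K$ for Player One and $B_n:H\to[-1,1]^K$ for $n\in N$, the $k$th coordinate being the payoff in state $k$. They are extended linearly to $\Delta(H)$.

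Fix a horizon $T$ and weights $\lambda_1,\dots,\lambda_T\ge0$ with sum at most $1$. A *response* $\tau$ assigns a profile $\tau(w)\in\prod_n\Delta(J_n)$ to every word $w$ over $I$ of length less than $T$. For $\omega=i_1\cdots i_T\in I^T$ put
$$D(\omega,\tau)=\sum_{t\le T}\lambda_tA\big(i_t,\tau(i_1\cdots i_{t-1})\big)\in[-1,1]^K .$$
A strategy of Player One that ignores the other players is described by vectors $\pi_\omega\in\mathbb R_+^K$, where $\pi^k_\omega$ is the joint probability of $k$ and $\omega$. For a shorter word $w$, let $\pi_w$ be the sum of the $\pi_\omega$ over the extensions $\omega$ of $w$.

**Definition.** The response $\tau$ is *myopic against* $\pi$ if each $\tau(w)$ is a Nash equilibrium of the game among the uninformed players in which $n$ receives $\sum_i\pi_{wi}\cdot B_n(i,j)$ at the profile $j$.

**Theorem 1.** For every $p_0\in\Delta(K)$ there are a vector $y\in\mathbb R^K$, a family $\pi$ with $\sum_\omega\pi_\omega=p_0$, and a response $\tau$ myopic against $\pi$, such that for every $\omega\in I^T$:

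(i) the vector $y_\omega:=y-D(\omega,\tau)$ lies in $\overline W$;

(ii) $\pi_\omega$ is a non-negative combination of at most $|K|$ beliefs at which $y_\omega$ is a pooling payoff.

**Proof:** For $x\in\mathbb R^K$, consider the points of $\partial W$ nearest to $x$ in the supremum norm. Let $\Phi(x)$ be the convex hull of the beliefs at which one of these points is a pooling payoff. Since $\emptyset\ne\partial W\subseteq S$, the correspondence $\Phi$ has closed graph and non-empty convex values. So does
$$\Psi(x)=\begin{cases}\{0\}&x\in W,\\ \{rp: 0\le r\le2,\ p\in\Phi(x)\}&x\in\partial W,\\ 2\Phi(x)&x\notin\overline W.\end{cases}$$
Let $y$ range over $X=[-3,9]^K$, each $\pi_\omega$ over $[0,2]^K$, and $\tau$ over all responses. By Kakutani's theorem there is a triple $(y,\pi,\tau)$ such that

- $\pi_\omega\in\Psi(y_\omega)$ for all $\omega$;
- $\tau$ is myopic against $\pi$ (update each player's component of each $\tau(w)$ by his best replies);
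- $y$ maximises $y'\cdot e$ over $y'\in X$, where $e=\sum_\omega\pi_\omega-p_0$.

We claim that $y^k=9$ implies $\pi^k_\omega=0$ for all $\omega$. This is clear if $y_\omega\in W$. Otherwise, since $y_\omega+6\cdot\mathbf 1\in(1,\infty)^K$, the nearest points of $\partial W$ are within $6$ of $y_\omega$. Their $k$th coordinate is at least $2$, so they can be pooling payoffs only at beliefs with $p^k=0$. This proves the claim.

If $e^k>0$ then $y^k=9$, and the claim gives $e^k\le0$. Hence $e\le0$, and every $\pi_\omega$ has total mass at most $1$. By the definition of $\Psi$ this gives (i). Lemma 1 then yields $y\ge-2\cdot\mathbf 1$. As $e^k<0$ would force $y^k=-3$, we have $e=0$. Finally, if $\pi_\omega\neq0$ then $y_\omega$ lies in $\partial W$ and is its own nearest point, so (ii) follows from Carathéodory's theorem. $\square$

**Remark.** For $T=0$, Lemma 1 and Theorem 1 amount to the existence of joint plans proved by Simon, Spież and Toruńczyk (1995). For $T>0$ the conclusion is a myopic equilibrium in their sense (2018), and it is close to what their spanning theorems (2002, 2020) provide. The direct argument above, which treats $y$ like the price vector in Debreu (1956), has the advantage that it introduces no jointly controlled lottery. Such a lottery would be disturbed by the weights of the stages at which it is performed.

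## 4 Neyman games with infinitely many weights

The state is drawn according to $p_0$ and told only to Player One. We assume that $p_0$ has full support, as other states can be deleted. The stage game of §3 is repeated forever, with all actions observed. Each player $m$, informed or not, has weights $\lambda_t^m\ge0$ with $c_m=1-\sum_t\lambda^m_t\ge0$. If $g_t^m$ is the expected payoff to $m$ at stage $t$, the total payoff is
$$\sum_t\lambda_t^mg_t^m+c_m\limsup_{L\to\infty}\frac1L\sum_{t\le L}g^m_t .$$
We call this a *Neyman game*. An *equilibrium* is a profile of behaviour strategies such that the expected averages converge conditionally on each state, and no player gains by deviating. By Kuhn (1953) we may also use mixed strategies.

The punishment levels are
$$u(q)=\min_{\tau\in\prod_n\Delta(J_n)}\max_{i\in I}\ q\cdot A(i,\tau),\qquad b_n(p)=\min_{\sigma}\max_{j_n\in J_n}\ p\cdot B_n(\sigma,j_n),$$
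where $\sigma$ ranges over independent mixed actions of all players other than $n$. We write $\operatorname{cav}u$ and $\operatorname{vex}b_n$ for the concave and convex envelopes, which are continuous. Put $Q=\{q: u(q)=\operatorname{cav}u(q)\}$. Every $q$ is a convex combination of points of $Q$ over which $u$ averages to $\operatorname{cav}u(q)$.

**Definition.** The stage payoffs *leave a surplus* if for all $p\in\Delta(K)$ and $q\in Q$ there is $\gamma\in\Delta(H)$ with
$$q\cdot A(\gamma)>u(q)\qquad\text{and}\qquad p\cdot B_n(\gamma)>\operatorname{vex}b_n(p)\quad\text{for all }n\in N.$$

The corresponding weak inequalities can always be satisfied: take a Nash equilibrium of the one-shot game with payoffs $q\cdot A$ and $p\cdot B_n$.

We need two lemmas. The first is the argument of Blackwell (1956), with a moving target. Let
$$Y=\{x\in\mathbb R^K: q\cdot x\ge u(q)\text{ for all }q\in\Delta(K)\}.$$

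**Lemma 2.** Let $F$ be a set of stages. For $t\in F$ let $x_t\in Y$ be uniformly bounded vectors, each determined by the actions before stage $t$. The uninformed players can play at the stages of $F$ so that, in every state $k$ and against every strategy of Player One, the action profiles $h_t$ satisfy
$$\mathbb E\sum_{t\in F,\,t\le L}\big(A^k(h_t)-x_t^k\big)\le O(\sqrt L).$$

**Proof:** Let $R_t$ be the positive part of $\sum_{s\in F,\,s<t}(A(h_s)-x_s)$. At stage $t\in F$ the uninformed players use a profile attaining $u(q)$, where $q$ is proportional to $R_t$ (any $q$ if $R_t=0$). Then $R_t\cdot(A(h_t)-x_t)$ has non-positive conditional expectation. Since $\|R_{t+1}\|_2\le\|R_t+A(h_t)-x_t\|_2$, the quantity $\mathbb E\|R_t\|_2^2$ grows at most linearly. $\square$

The second lemma is in the spirit of the exact representations of discounted payoffs by Sorin (1986) and Fudenberg and Maskin (1991). Here the correction is made by the long-run frequencies, so the weights may decay arbitrarily fast. We write $[h]$ for the unit mass at $h$.

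**Lemma 3.** Let $c>0$, let the weights $\lambda_t\ge0$, $t>T$, have sum $\Lambda$, and let $\gamma\in\Delta(H)$ satisfy $c\gamma(h)\ge\Lambda$ for all $h$. Then every finite sequence $h_{T+1},\dots,h_{T+r}$ extends to an infinite one having a limit frequency $f\in\Delta(H)$ with
$$\sum_{t>T}\lambda_t[h_t]+cf=(c+\Lambda)\gamma,\qquad \|f-\gamma\|_1\le 2\Lambda/c .$$

**Proof:** Put $\rho_t=(c+\Lambda)\gamma-\sum_{T<s<t}\lambda_s[h_s]$. Whatever the sequence, these vectors are non-negative and decrease to a limit $cf$ with $f\in\Delta(H)$. For $t>T+r$, draw $h_t$ from $\rho_t/\|\rho_t\|_1$. These distributions converge to $f$. By the strong law for bounded martingale differences, the empirical frequencies almost surely do the same. Fix such a realisation. The identity is the definition of $f$, and the bound follows from $c(f-\gamma)=\Lambda\gamma-\sum_{t>T}\lambda_t[h_t]$. $\square$

**Theorem 2.** A Neyman game has an equilibrium in each of the following cases:

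(a) every player has finitely many positive weights;

(b) $c_m>0$ for every player $m$, and the stage payoffs leave a surplus.

**Proof:** If $|I|=1$, repeat a Nash equilibrium of the game with payoffs $p_0\cdot B_n$. So let $|I|\ge2$. There are four steps.

*Step 1: the continuation payoffs.* For $\epsilon\ge0$ let
$$G(p)=\{\gamma\in\Delta(H):\ \gamma(h)\ge\epsilon\text{ for all }h,\ \ p\cdot B_n(\gamma)\ge\operatorname{vex}b_n(p)+\epsilon\text{ for all }n\}.$$
We choose $\epsilon$ so that for all $p$ and all $q\in Q$, some $\gamma\in G(p)$ has $q\cdot A(\gamma)\ge u(q)+\epsilon$. In case (a) take $\epsilon=0$. In case (b) some $\epsilon>0$ will do, because the strict inequalities survive small changes of $\gamma$, $p$ and $q$, and $\Delta(K)\times Q$ is compact. In both cases there is a $T$ such that
$$\Lambda_m:=\sum_{t>T}\lambda^m_t\le c_m\epsilon/4\quad\text{for every player }m.\tag{1}$$

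Put $\kappa=c_1+\Lambda_1$ and $C(p)=\kappa A(G(p))$. Apply Theorem 1 with the weights $\lambda^1_1,\dots,\lambda^1_T$, obtaining $y,\pi,\tau$. Lemma 1 gives
$$q\cdot y_\omega\ge\kappa\,(u(q)+\epsilon)\tag{2}$$
for all $\omega$ and all $q\in Q$. Taking convex combinations, (2) holds for all $q\in\Delta(K)$.

*Step 2: the strategies.* Write $\pi_\omega=\sum_{s\in S_\omega}\mu_{\omega s}p_{\omega s}$ as in Theorem 1(ii), with all $\mu_{\omega s}>0$. The set $S_\omega$ is empty if $\pi_\omega=0$. Choose $\gamma_{\omega s}\in G(p_{\omega s})$ with
$$y_\omega\ge\kappa A(\gamma_{\omega s}),\quad\text{with equality on the support of }p_{\omega s}.\tag{3}$$
Let $r=|K|$, regard the elements of $S_\omega$ as distinct words in $I^r$, and fix a pure profile $j^0$ of the uninformed players.

To each pair $(\omega,s)$ we attach a *path* $(h_t)_{t>T}$, which begins with Player One spelling $s$ against $j^0$. In case (b) it continues as in Lemma 3, applied to $\gamma_{\omega s}$ and to Player One's weights; (1) allows this. In case (a) it continues with limit frequency $\gamma_{\omega s}$. In both cases its frequency $f_{\omega s}$ satisfies $\|f_{\omega s}-\gamma_{\omega s}\|_1\le\epsilon/2$. Also, the part of Player One's payoff vector that accrues along the path, long-run term included, is exactly $\kappa A(\gamma_{\omega s})$.

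In state $k$, Player One draws $(\omega,s)$ with probability $\mu_{\omega s}p^k_{\omega s}/p_0^k$. She plays $\omega$ and then $s$, whatever the others do. They follow $\tau$ for $T$ stages and play $j^0$ for $r$ stages. After that, everybody follows the path of $(\omega,s)$. The first deviation after stage $T$ is punished as follows, but no punishment begins until stage $T+r$ is over.

- Suppose Player One spells a word outside $S_\omega$, or leaves the path. The others then use Lemma 2 with the constant target $y_\omega/\kappa-\epsilon\mathbf 1$, which lies in $Y$ by (2). If $\kappa=0$ they play arbitrarily.
- Suppose an uninformed player $n$ leaves the path. Player One then sends, in finitely many stages, a state-dependent signal splitting $p_{\omega s}$ into beliefs over which $b_n$ averages to $\operatorname{vex}b_n(p_{\omega s})$. Afterwards the opponents of $n$ repeat a profile attaining $b_n$ at the signalled belief.

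Only finitely many paths occur when nobody deviates, so the required limits exist.

*Step 3: Player One.* Fix a state $k$ and any strategy of hers. Her expected payoff from the first $T$ stages is $\mathbb E\,D^k(\omega,\tau)$, where $\omega$ is the word she plays. If she then follows a path forever, she receives at most $y^k_\omega$ more, by (3). If she is punished and $\kappa>0$, she receives at most
$$\Lambda_1+c_1(y^k_\omega/\kappa-\epsilon)=y_\omega^k+\Lambda_1(1-y^k_\omega/\kappa)-c_1\epsilon\le y_\omega^k .$$
Here we used (1) and the bound $y^k_\omega/\kappa\ge-1$ from (2). If $\kappa=0$ she receives $0\le y^k_\omega$.

These bounds hold conditionally on each of countably many events, determined by $\omega$ and by the path followed or the stage at which punishment starts. Fatou's lemma lets us add them up. Since $D^k(\omega,\tau)+y^k_\omega=y^k$, her payoff is at most $y^k$. By (3), her prescribed strategy gives exactly $y^k$.

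*Step 4: an uninformed player $n$.* Nobody reacts to his actions in the first $T$ stages. When Player One has played $w$, the joint law of the state and her next action is proportional to $(\pi_{wi})_i$. As $\tau$ is myopic, he maximises his expected payoff at each of these stages.

Given $(\omega,s)$, the state has law $p=p_{\omega s}$, and it is independent of whether and when he leaves the path. If he stays on the path, his payoff after stage $T$ is at least
$$-\Lambda_n+c_n\,p\cdot B_n(f_{\omega s})\ \ge\ -\Lambda_n+c_n\big(\operatorname{vex}b_n(p)+\epsilon/2\big).$$
If he leaves it at any given stage, that payoff is at most $\Lambda_n+c_n\operatorname{vex}b_n(p)$. By (1) and Fatou's lemma he cannot gain. $\square$

**Remarks:** a) With one uninformed player, case (a) is Theorem 4 of Simon, Spież and Toruńczyk (2018). The surplus condition in case (b) involves neither the weights nor the prior.

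b) Let there be one uninformed player, and drop the index $n$. By the minimax theorem, the condition fails only if there are $p$, $q\in Q$ and $\alpha\in[0,1]$ with
$$\alpha\, q\cdot A(h)+(1-\alpha)\,p\cdot B(h)\le\alpha\, u(q)+(1-\alpha)\operatorname{vex}b(p)\quad\text{for all }h\in H.$$
Thus a pair of punishment levels must be weakly efficient, as happens in a zero-sum game.

c) Large random games leave a surplus. Fix $K$, give two players $\ell$ actions each, and draw all payoffs independently and uniformly from $[-1,1]$. With probability tending to $1$ as $\ell\to\infty$, all row means of the $A^k$ and all column means of the $B^k$ are below $1/2$, so that $u,b<1/2$. With probability tending to $1$, some $h$ also pays both players more than $1/2$ in every state.

## 5 Examples and the zero-sum case

From now on there are two players, with common weights $\lambda_t$ and $c=1-\sum_t\lambda_t>0$. Player One chooses rows and Player Two chooses columns. We put $\Lambda_t=\sum_{s\ge t}\lambda_s$.

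In the proofs of non-existence we evaluate averages by their limit along a free ultrafilter. An equilibrium remains one under this evaluation, which is linear. Hence, after any history $h$ of positive probability, the continuation strategies are best replies. For such a history before stage $t$, let $p(h)$ be the posterior. Let $y^k(h)$ be Player One's continuation payoff in state $k$ and $\beta(h)$ Player Two's expected continuation payoff, both computed with $c$ and the weights $\lambda_s$, $s\ge t$. If $p^k(h)>0$, then $y^k(h)$ is the most she can obtain in state $k$, and every row she uses in that state attains it.

Our first example has $K=\{1,2\}$ and is built on the following matrices (the normalisation of payoffs to $[-1,1]$ is immaterial):
$$M^1=\begin{pmatrix}0&1&0\\-2&-2&-2\\-1&0&1\end{pmatrix},\qquad M^2=\begin{pmatrix}-2&-2&-2\\1&0&0\\0&-1&1\end{pmatrix}.$$
Row $k$ is safe in state $k$, and row $3$ conceals the state. Discounting obliges Player One to keep using row $3$ with positive probability, and to be paid for it. But then she can collect that payment forever.

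**Theorem 3.** Let $\lambda_t=\lambda(1-\delta)\delta^{t-1}$ with $0<\lambda,\delta<1$, and put $\epsilon=\delta(1-\delta)/200$. Suppose that for all $k,i,j$
$$|A^k(i,j)-M^k(i,j)|\le\epsilon,\qquad|B^k(i,j)+M^k(i,j)|\le\epsilon,$$
$$A^k(i,j)+B^k(i,j)\le0,\qquad A^k(k,j)\ge0,\qquad B^k(k,k)\ge0 .$$
If $1/4\le p_0^1\le3/4$, the Neyman game has no equilibrium. In particular, for these weights and priors there is a non-empty open set of pairs $(A,B)\in\mathbb R^{36}$ without an equilibrium.

**Proof:** Put $v=1/(4-\delta)$ and $\theta=\epsilon/(1-\delta)=\delta/200$. Note that $1/4<v<1/3$ and $1+\delta v=4v$.

*Step 1: what Player Two can guarantee.* Let $x\in\mathbb R^2_+$ with $x^1+x^2=2v$. Against the mixed column $(x^2,x^1,1-2v)$, the three rows of $M$ give the vectors
$$(x^1,-2),\qquad(-2,x^2),\qquad x-\delta v\mathbf 1 .$$
After these rows, replace $x$ by $x'=(0,2v)$, $(2v,0)$, $(v,v)$ respectively. In each case the stage vector plus $\delta x'$ is at most $x$. By iterating, Player Two holds the expected $\delta$-discounted sum of $M^k$ to $x^k$ in both states.

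Next, if $q^l\ge1/2$ then $q\cdot B(i,l)\ge0$ for each row $i$. By Lemma 2, applied to $-B$, he can secure a non-negative long-run average in both states. He may switch to this strategy as late as he likes. So from stage $t$ on he can secure $-\lambda_t(x^k+\theta)$ in each state $k$, up to an arbitrarily small error.

*Step 2: one stage of an equilibrium.* Suppose there is an equilibrium. Let $h$ be a history of positive probability before stage $t$, with $\mu:=\min_kp^k(h)\ge1/4$. Let $m_i^k$ be the probability, given $h$, of state $k$ and row $i$. Put
$$m=m_3^1+m_3^2,\qquad d=|m_3^1-m_3^2|,\qquad w=m_1^2+m_2^1 .$$
Against column $3$ the expectation of $M$ is $m-2w$. Against the column $l$ with $p^l(h)\ge1/2$ it is at most $\mu-m-2w$.

Player Two can play either column and then use Step 1, with $x$ concentrated on the state that is less likely given the row. This adds $2\delta v\sum_i\min_km_i^k\le2w+\delta v(m-d)$ to the discounted sum. Therefore
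$$\begin{aligned}-\beta(h)/\lambda_t&\le\min(m,\mu-m)+\delta v(m-d)+\theta\\&\le2v\mu-(1-\delta v)\,|m-\mu/2|-\delta vd+\theta .\end{aligned}\tag{4}$$

Player One has $y^k(h)\ge0$, since she can repeat row $k$. She can also, at each stage, play row $3$ with probability $1/4$ and otherwise switch to row $k$ for good. Up to and including the switch, Player Two's columns have the same law in both states. For every column $j$,
$$\tfrac14\big(M^1(3,j)+M^2(3,j)\big)+\tfrac34\big(M^1(1,j)+M^2(2,j)\big)=\tfrac12 .$$
After the switch her payoffs are non-negative. Since $\frac12\sum_{s\ge0}(\delta/4)^s=2v$, we obtain $y^1(h)+y^2(h)\ge\lambda_t(2v-2\theta)$. As $A+B\le0$,
$$-\beta(h)\ge p(h)\cdot y(h)\ge\mu\,\big(y^1(h)+y^2(h)\big)\ge\lambda_t(2v\mu-\theta).\tag{5}$$

Comparing (4) and (5) gives $|m-\mu/2|\le3\theta$ and $d\le8\theta/\delta=0.04$. Thus $m\ge0.11>2d$. So row $3$ is used in both states, and after it both states still have probability at least $1/4$. The same inequalities give
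$$0.4\,\lambda_t\le y^1(h)+y^2(h)\le\lambda_t .\tag{6}$$

*Step 3: the deviation.* Let Player One play row $3$ forever in both states. By Step 2 and induction, every history $h_t$ that arises before stage $t$ has positive probability in the equilibrium and satisfies (6). Its law under the deviation is the same in both states. Define
$$\sigma_t=\mathbb E\,[y^1(h_t)+y^2(h_t)]/\lambda_t,\qquad g_t=\mathbb E\,[A^1(3,j_t)+A^2(3,j_t)].$$
Since row $3$ attains $y^k(h_t)$, we have $g_t=\sigma_t-\delta\sigma_{t+1}$. Hence $\sum_t\lambda_tg_t=\lambda_1\sigma_1$, which is the sum of her equilibrium payoffs in the two states. But $0.4\le\sigma_t\le1$, so the long-run average of $g_t$ is at least $0.4(1-\delta)$. She therefore gains in at least one state, a contradiction.

For the last assertion, set $A^k(k,k)=B^k(k,k)=0$, and take $A=M+\epsilon/4$ and $B=-M-\epsilon/2$ at the other entries. All the hypotheses on these other entries hold strictly. Adding a constant to any of the four matrices does not change the equilibria, and so we obtain an open set. $\square$

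The hypotheses of Theorem 3 include the zero-sum game $(M,-M)$. For zero-sum games we can determine exactly which weights are admissible. Call a stage *weighted* if $\lambda_t>0$, and *free* otherwise.

**Theorem 4.** Fix common weights with $c>0$. Every two-player zero-sum Neyman game with these weights has an equilibrium if and only if the set of weighted stages has density zero.

**Proof of sufficiency:** By Theorem 2(a) and the case $|I|=1$ treated in its proof, we may assume that infinitely many stages are weighted and that $|I|\ge2$.

*Step 1: Player One's strategy.* Consider her strategies that ignore Player Two. They are the families $\pi=(\pi_w)$, indexed by all finite words, with $\pi_w\in\mathbb R^K_+$, $\pi_\emptyset=p_0$ and $\pi_w=\sum_i\pi_{wi}$. They form a compact set. Let $p_t$ be the posterior before stage $t$ and $p_\infty$ its limit, and put
$$g_t(\pi)=\sum_{|w|=t-1}\min_j\sum_i\pi_{wi}\cdot A(i,j),\qquad \Gamma(\pi)=\sum_t\lambda_tg_t(\pi)+c\,\mathbb E\operatorname{cav}u(p_\infty).$$
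The last expectation is the decreasing limit of the continuous functions $\mathbb E\operatorname{cav}u(p_t)$. So $\Gamma$ is upper semi-continuous and attains its maximum $V$. Replacing her actions at the free stages by a constant one reveals less and, by Jensen's inequality, lowers no term of $\Gamma$. Take a maximiser $\pi$ of this form.

We claim that $u(p_\infty)=\operatorname{cav}u(p_\infty)$ almost surely. As the weighted stages have density zero, infinitely many stages $t$ begin a run of $|K|$ free stages. Fix such a $t$, condition on her earlier actions, and let $d_t$ be the conditional expectation of $\|p_\infty-p_t\|_1$.

Against an optimal mixed column $\tau$ of the matrix $p_t\cdot A$, her expected payoff at a stage $s\ge t$ is that of $p_\infty\cdot A(i_s,\tau)$, hence at most $u(p_t)+d_t$. The remaining terms of $\Gamma$ thus contribute at most
$$\Lambda_t\big(u(p_t)+d_t\big)+c\operatorname{cav}u(p_t).$$
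She could instead use the run of free stages to split $p_t$ optimally, and then repeat an optimal row mixture for the new belief. This contributes at least $(\Lambda_t+c)\operatorname{cav}u(p_t)$. Since $\pi$ is a maximiser and $\Lambda_t>0$, we get $\operatorname{cav}u(p_t)-u(p_t)\le d_t$. As $\mathbb E\,d_t\to0$, the claim follows.

Let her follow $\pi$ at the weighted stages. At a free stage $t$, let her play an optimal row mixture of $p_t\cdot A$, independently of the state. This leaves the posteriors unchanged. By the claim it guarantees $V$, even if the averages are evaluated by their lower limit.

*Step 2: Player Two's strategy.* Put $C(p)=\{cA(\gamma):\ p\cdot A(\gamma)\le u(p)\}$. Pairing an optimal row mixture of $q\cdot A$ with an optimal column mixture of $p\cdot A$, we see from Lemma 1 that $\overline W\subseteq cY$.

Apply Theorem 1 with horizon $T$, and extend the resulting $\pi$ by a constant row. By myopia and part (ii) of that theorem,
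$$\begin{aligned}p_0\cdot y&=\sum_\omega\pi_\omega\cdot D(\omega,\tau)+\sum_\omega\pi_\omega\cdot y_\omega\\&\le\sum_{t\le T}\lambda_tg_t(\pi)+c\,\mathbb E\operatorname{cav}u(p_{T+1})\ \le\ V+\Lambda_{T+1}.\end{aligned}$$
As $y\ge-2\cdot\mathbf 1$, these vectors are bounded. Letting $T\to\infty$ along a subsequence, we obtain $y$ and a response $\tau$ on all finite words such that $p_0\cdot y\le V$ and
$$x(\omega):=\big(y-D(\omega,\tau)\big)/c\in Y\quad\text{for every infinite word }\omega .$$
Here $D$ is now the infinite sum. Let $D_t$ be its part before stage $t$, and put $x_t=(y-D_t+\Lambda_t\mathbf 1)/c$. Then $x_t\ge x(\omega)$, so $x_t\in Y$, and $x_t\to x(\omega)$ uniformly.

Player Two follows $\tau$ at the weighted stages and uses Lemma 2, with the targets $x_t$, at the free ones. As the free stages have density one, Player One receives at most $\mathbb E[D^k(\omega,\tau)+cx^k(\omega)]=y^k$ in state $k$.

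So he holds her to $p_0\cdot y\le V$ in upper limit, state by state, while she guarantees $V$ in lower limit. It follows that the averages converge in every state, and that the two strategies form an equilibrium.

**Proof of necessity:** Let the weighted stages have upper density $\rho>0$, and choose the ultrafilter so that their density along it is $\rho$. We use an example of Aumann and Maschler (1995). There are two states, two rows and two columns, and $A^k(i,j)$ is $1$ if $i=j=k$ and $0$ otherwise. We identify a belief $(q,1-q)$ with $q$, so that $u(q)=q(1-q)$. Take $0<p_0<c$, and suppose that there is an equilibrium.

*Step 1: an interior limit of the beliefs.* We work with vector payoffs, as in the dual game of De Meyer (1996). Let $Z_t$ be the set of $x\in\mathbb R^2$ such that Player Two can hold the payoff from stage $t$ on to at most $x^k$ in both states $k$. It is convex and closed upwards. By Lemma 2, and because the payoffs are non-negative,
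$$cY+\Lambda_t\mathbf 1\subseteq Z_t\subseteq cY.\tag{7}$$
Put $V_t(q)=\inf\{q\cdot x:x\in Z_t\}$, so that $V_t\le cu+\Lambda_t$. At a history $h$ of positive probability before stage $t$, the best reply conditions give $p(h)\cdot y(h)=V_t(p(h))$. If $0<p(h)<1$ they also give $y(h)\in Z_t$, and so $y(h)\in\partial Z_t$.

Let $p_t$ be the posterior before stage $t$. Player Two may play column $1$ at stage $t$ and continue almost optimally, whence
$$\mathbb E\,V_t(p_t)\le\lambda_tp_0+\mathbb E\,V_{t+1}(p_{t+1}).$$
Summing, and using $V_1\ge u$, we get $u(p_0)\le(1-c)p_0+c\,\mathbb E\,u(p_\infty)$. Thus $c\,\mathbb E\,u(p_\infty)\ge p_0(c-p_0)>0$. So there is a play whose histories $h_t$ all have positive probability, and along which $p_t\to p$ with $0<p<1$.

The vector $z=((1-p)^2,p^2)$ satisfies $q\cdot z=u(q)+(q-p)^2$ for all $q$. It is the only minimiser of $p\cdot x$ on $Y$, and $p$ is the only normal to $Y$ at $z$. By (7), $y(h_t)\to cz$.

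Fix $q\in(p,1)$ with $q-p<\rho q$. Then fix $0<\eta<\min(p,1-p)$ with
$$\rho q(q-p-\eta)>(q-p)^2+\eta .\tag{8}$$
By (7) and compactness, we can fix $t$ so large that $q\cdot y(h_t)\le c(q\cdot z+\eta)$ and the following holds. For every $s\ge t$, a line supporting $Z_s$ at a point within $\Lambda_t$ of $y(h_t)$, in the supremum norm, has a normal $(r,1-r)$ with $|r-p|<\eta$.

*Step 2: Player Two has no freedom at weighted stages.* Suppose that after $h_t$ Player One plays a word $w$, and put $s=t+|w|$. Let $\tau(w)$ be the probability that Player Two then plays column $1$. Define $x(\emptyset)=y(h_t)$ and
$$x(w1)=x(w)-\lambda_s\big(\tau(w),0\big),\qquad x(w2)=x(w)-\lambda_s\big(0,1-\tau(w)\big).$$
All these points are within $\Lambda_t$ of $y(h_t)$. Moreover $x(w)\in Z_s$. Indeed, she may play $w$ and then reply almost optimally, so $x(w)$ dominates an average, over his moves, of vectors in $Z_s$.

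We show by induction that $x(w)\in\partial Z_s$. This holds for the empty word. Suppose that it holds for $w$ but that $x(w2)$, say, is interior to $Z_{s+1}$.

- If $\lambda_s\tau(w)=0$, then $x(w1)\ge x(w2)$ is interior too.
- Otherwise, decrease $\tau(w)$ slightly. The point $x(w2)$ stays interior. The point $x(w1)$ moves in the direction $(1,0)$ and is then interior, because any supporting line at it has $r>0$.

In either case Player Two has a mixed column after which both remainders are interior to $Z_{s+1}$. Then $x(w)$ is interior to $Z_s$, a contradiction. The case of $x(w1)$ is symmetric.

Now let $\lambda_s>0$, and let $(r,1-r)$ be a normal to $Z_{s+1}$ at $x(w1)$. Since $x(w2)\in Z_{s+1}$, we have $r\tau(w)\ge(1-r)(1-\tau(w))$. That is, $\tau(w)\ge1-r>1-p-\eta$.

*Step 3: the deviation.* After $h_t$, let Player One act in the same way in both states. She plays row $1$ at the weighted stages, and at each free stage she plays row $1$ with probability $1-q$. Average her payoffs in the two states with the weights $q$ and $1-q$. The result is at least $q(1-p-\eta)$ at a weighted stage, and it is $u(q)$ at a free one. The long-run term alone therefore gives at least
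$$c\,\big[u(q)+\rho q(q-p-\eta)\big].$$
By (8) this exceeds $c\,[u(q)+(q-p)^2+\eta]\ge q\cdot y(h_t)$. So she gains in at least one state, a contradiction. $\square$

One case is left undecided by these results. Suppose that infinitely many stages are weighted, but that they have density zero. Theorem 2 gives an equilibrium when there is a surplus, and Theorem 4 gives one when the game is zero-sum. We do not know whether every two-player game with such weights has an equilibrium.
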